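# An ADMM-like Splitting Method for Three-Block Separable Convex Minimization Below the Proximal Parameter 1/2: The Exact Threshold under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADMM-like splitting method of He, Tao and Yuan for three-block separable convex minimization solves two of its subproblems in parallel and regularizes them with a proximal parameter $\tau$. He and Yuan proved convergence for $\tau\ge0.6$ and later for $\tau>1/2$, which is optimal over all convex problems. We study the unmodified method at and below this bound. We assume that a saddle point exists, that the subproblems are solvable, and that the two parallel blocks have coefficient matrices of full column rank. For $\tau\in[0,1]$, the method converges on all problems whose augmented Lagrangian has quadratic growth modulus $\kappa\ge0$ at a saddle point if and only if $\kappa>4(1-2\tau)(1+\tau)$. Strong convexity is not required. At $\tau=1/2$, with no growth assumption, we prove the ergodic $O(1/t)$ rate and characterize the problems on which the iterates converge. Uniqueness of the solution is sufficient. Finally, for almost every choice of linear cost terms and right-hand side admitting a saddle point, the method converges linearly for all $\tau\in(\tau_0,1]$, where $\tau_0<1/2$ depends on the problem. This holds from every starting point if the two parallel blocks have bounded constraint sets. Otherwise $\tau_0$ also depends on a bound for the starting point.

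**Keywords:** Convex programming, alternating direction method of multipliers, three-block, positive-indefinite proximal regularization, quadratic growth, convergence analysis.

## 1 Introduction

Models that combine a fidelity term with two regularizers, such as the recovery of low-rank and sparse components of a matrix [15], lead to the problem

$$\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid Ax+By+Cz=b,\ x\in\mathcal X,\ y\in\mathcal Y,\ z\in\mathcal Z\}.\tag{1.1}$$

Here $\theta_i:\Re^{n_i}\to\Re$ are convex, $\mathcal X,\mathcal Y,\mathcal Z$ are closed convex sets, and $b\in\Re^m$. For a penalty parameter $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,y,z,\lambda)=\theta_1(x)+\theta_2(y)+\theta_3(z)-\lambda^T(Ax+By+Cz-b)+\frac\beta2\|Ax+By+Cz-b\|^2.\tag{1.2}$$

With two blocks, minimizing this function one block at a time gives the alternating direction method of multipliers (ADMM) [3]. With three blocks, both the sequential and the fully parallel versions can diverge [1, 4]. He, Tao and Yuan [6] proposed a partially parallel method, which can be written as

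$$\begin{cases}
x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)\mid x\in\mathcal X\},\\[2pt]
y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,z^k,\lambda^k)+\frac{\tau\beta}2\|B(y-y^k)\|^2\mid y\in\mathcal Y\},\\[2pt]
z^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y^k,z,\lambda^k)+\frac{\tau\beta}2\|C(z-z^k)\|^2\mid z\in\mathcal Z\},\\[2pt]
\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}+Cz^{k+1}-b).
\end{cases}\tag{1.3}$$

A smaller $\tau$ means longer steps in $y$ and $z$, so one would like to know how small $\tau$ may be.

The analysis in [6] needs $\tau\ge1$. He and Yuan [7] relaxed this to $\tau\ge0.6$, with an ergodic $O(1/t)$ rate, and gave a divergent example for each $\tau<1/2$. In [8] they closed the gap by proving convergence for $\tau>1/2$. The corresponding constant for the two-block linearized ADMM is $3/4$ [5].

Indefinite proximal terms can also be offset by strong convexity [10]. A tight matrix condition of this kind is due to Ma, Cai, Jiang and Han [11]. For (1.3) it reads

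$$(1+\tau)\beta\operatorname{diag}(B^TB,C^TC)+\tfrac12\Sigma\succ\tfrac34\beta(B,C)^T(B,C),$$

where $\Sigma$ is a strong convexity matrix of $\theta_2(y)+\theta_3(z)$. It permits $\tau\le1/2$ when $\Sigma\succ0$ or when the ranges of $B$ and $C$ meet only at zero, and in those cases it can be better than our condition below. When $\Sigma=0$ and the ranges overlap, as for a linear program with $B=C=I$, it is again $\tau>1/2$.

The purpose of this paper is to pass the value $1/2$ without strong convexity and without a condition on the ranges. We use a saddle point $(x^*,y^*,z^*,\lambda^*)$ and a number $\kappa\ge0$ such that

$$\mathcal L_\beta(x,y,z,\lambda^*)-\mathcal L_\beta(x^*,y^*,z^*,\lambda^*)\ge\frac{\kappa\beta}4\|B(y-y^*)-C(z-z^*)\|^2\tag{1.4}$$

on $\mathcal X\times\mathcal Y\times\mathcal Z$. Every problem with a saddle point satisfies (1.4) with $\kappa=0$.

Throughout, we assume that a saddle point exists, that $B$ and $C$ have full column rank, and that the $x$-subproblem is solvable for every input. We take $\tau\in[0,1]$. Our results are the following.

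1. The scheme converges on all problems satisfying (1.4) if and only if
$$\kappa>4(1-2\tau)(1+\tau)\tag{1.5}$$
(Theorem 6.1). For $\kappa\le4$ this means $\tau>(\sqrt{9-2\kappa}-1)/4$. The bound of [8] is the case $\kappa=0$. Every $\kappa>0$ gives a threshold below $1/2$, and $\kappa>4$ allows $\tau=0$. The ergodic $O(1/t)$ rate holds under (1.5) (Theorem 7.1).

2. At $\tau=1/2$, with no growth assumption, the ergodic $O(1/t)$ rate holds and the averages of two consecutive iterates converge. We determine exactly when the iterates themselves converge (Theorem 6.2). They do whenever (1.1) has a unique solution. In contrast, the two-block counterexample at the critical parameter in [11] has a unique saddle point.

3. For almost every choice of linear cost terms and of $b$ that admits a saddle point, there is a problem-dependent $\tau_0<1/2$ such that the scheme converges R-linearly for $\tau\in(\tau_0,1]$ (Theorems 6.3 and 7.2). If $\mathcal Y$ or $\mathcal Z$ is unbounded, $\tau_0$ also depends on a bound for the starting point, and this dependence cannot be removed in general.

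The basic estimate in Section 3 follows the technique of [7, 8]. The new step uses the separability of the two parallel blocks. Instability near $\tau=1/2$ is an oscillation in which $By$ and $Cz$ move together. During such an oscillation the mixed pairs $(y^k,z^{k-1})$ and $(y^{k-1},z^k)$ are both nearly feasible and nearly optimal, yet they are far apart. Condition (1.4) limits how far apart they can be.

Section 2 collects preliminaries. Section 3 isolates the term caused by indefiniteness, and Section 4 bounds it. Section 5 gives the example showing that (1.5) is necessary. Convergence and convergence rates are proved in Sections 6 and 7, and Section 8 concludes.

## 2 Preliminaries

Dividing the $\theta_i$ and $\lambda$ by $\beta$ changes neither the primal iterates nor $\kappa$. We therefore set $\beta=1$.

### 2.1 Variational inequality characterization

Write $u=(x,y,z)$, $v=(y,z,\lambda)$ and $w=(u,\lambda)$. Let $\mathcal U=\mathcal X\times\mathcal Y\times\mathcal Z$, $\Omega=\mathcal U\times\Re^m$, and

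$$\theta(u)=\theta_1(x)+\theta_2(y)+\theta_3(z),\qquad r(u)=Ax+By+Cz-b,$$

$$F(w)=\big(-A^T\lambda,\,-B^T\lambda,\,-C^T\lambda,\,r(u)\big).$$

A point $w^*\in\Omega$ is a saddle point of the Lagrangian $\theta(u)-\lambda^Tr(u)$ exactly when

$$\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0\qquad\forall w\in\Omega.\tag{2.1}$$

Let $\mathcal V^*$ be the set of $v$-parts of saddle points. We say that the scheme *converges* from $v^0$ if $\{v^k\}$ converges to a point of $\mathcal V^*$. We use the norm

$$\|v\|_H^2=(1+\tau)\big(\|By\|^2+\|Cz\|^2\big)+\|\lambda\|^2.$$

### 2.2 The growth condition

For a saddle point $w^*$, put

$$G(u)=\theta(u)-\theta(u^*)-(\lambda^*)^Tr(u)=G_1(x)+G_2(y)+G_3(z).$$

Here $G_1(x)=\theta_1(x)-\theta_1(x^*)-(\lambda^*)^TA(x-x^*)$, and $G_2,G_3$ are defined likewise. By (2.1), each $G_i$ is convex and nonnegative on its constraint set. Also put

$$D(u)=B(y-y^*)-C(z-z^*).$$

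**Definition 2.1.** Let $\kappa\ge0$ and $R\in(0,\infty]$. Condition $\mathrm{QG}(\kappa,R)$ holds at $w^*$ if

$$G(u)+\tfrac12\|r(u)\|^2\ge\tfrac\kappa4\|D(u)\|^2\qquad\text{for all }u\in\mathcal U\text{ with }\|D(u)\|\le R.\tag{2.2}$$

Thus (1.4) is $\mathrm{QG}(\kappa,\infty)$.

### 2.3 A reformulation of (1.3)

For $k\ge1$ define

$$\begin{aligned}
d^k&=B(y^k-y^{k-1})+C(z^k-z^{k-1}),&\qquad r^k&=r(u^k)=\lambda^{k-1}-\lambda^k,\\
e^k&=B(y^k-y^{k-1})-C(z^k-z^{k-1}),&p^k&=\lambda^k+d^k,
\end{aligned}$$

and $\tilde w^k=(u^k,p^k)$. Note that $p^k=\lambda^{k-1}-(Ax^k+By^{k-1}+Cz^{k-1}-b)$. A point $u^k\in\mathcal U$ solves the three subproblems if and only if, for all $u\in\mathcal U$,

$$\begin{aligned}
&\theta_1(x)-\theta_1(x^k)-(p^k)^TA(x-x^k)\ge0,\\
&\theta_2(y)-\theta_2(y^k)-\big[p^k-(1+\tau)B(y^k-y^{k-1})\big]^TB(y-y^k)\ge0,\\
&\theta_3(z)-\theta_3(z^k)-\big[p^k-(1+\tau)C(z^k-z^{k-1})\big]^TC(z-z^k)\ge0.
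\end{aligned}\tag{2.3}$$

**Lemma 2.1.** *The map $\mathcal T:v^{k-1}\mapsto v^k$ is single-valued, and its set of fixed points is $\mathcal V^*$. It is Lipschitz continuous in $\|\cdot\|_H$ with an absolute constant $\Lambda\ge1$.*

**Proof.** Each subproblem minimizes $\theta_i(\xi)+\frac\nu2\|M\xi-a\|^2$ over a convex set, with $\nu>0$ and $M\in\{A,B,C\}$. Adding the optimality conditions for two values of $a$ shows that the optimal $M\xi$ is unique and nonexpansive in $a$. The three values of $a$ are

$$b+\lambda^{k-1}-By^{k-1}-Cz^{k-1},\qquad By^{k-1}+\frac{p^k}{1+\tau},\qquad Cz^{k-1}+\frac{p^k}{1+\tau}.$$

Since $\tau\in[0,1]$ and $B,C$ have full column rank, $\mathcal T$ is single-valued and has an absolute Lipschitz constant. When $v^k=v^{k-1}$, we have $r^k=0$ and $p^k=\lambda^k$, and (2.3) reduces to (2.1). Conversely, a saddle point satisfies (2.3) with $v^k=v^{k-1}=v^*$. $\square$

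## 3 The positive-indefiniteness in (1.3)

We first recall the one-step inequality of [7] in the present notation.

**Lemma 3.1.** *For $k\ge1$ and $w\in\Omega$,*

$$\theta(u^k)-\theta(u)+(\tilde w^k-w)^TF(w)\le\tfrac12\|v^{k-1}-v\|_H^2-\tfrac12\|v^k-v\|_H^2-\Delta_k,$$

*where*

$$\Delta_k=\tfrac12\|r^k\|^2-(r^k)^Td^k+\tfrac{1+\tau}4\big(\|d^k\|^2+\|e^k\|^2\big).$$

**Proof.** We have $(\tilde w^k-w)^TF(w)=(p^k)^Tr(u)-\lambda^Tr^k$. Adding the inequalities (2.3) bounds the left-hand side of the assertion by

$$(p^k-\lambda)^Tr^k+(1+\tau)\big[(y^k-y^{k-1})^TB^TB(y-y^k)+(z^k-z^{k-1})^TC^TC(z-z^k)\big].$$

This equals $(r^k)^Td^k+\langle v^{k-1}-v^k,v^k-v\rangle_H$. Now expand the inner product into three squares and use

$$\|v^k-v^{k-1}\|_H^2=\tfrac{1+\tau}2\big(\|d^k\|^2+\|e^k\|^2\big)+\|r^k\|^2.\tag{3.1}$$

This proves the assertion. $\square$

The form $\Delta_k$ is indefinite for $\tau<1$. As in [7, 8], we treat its crossing term by comparing two consecutive optimality conditions. We give that comparison the weight $\tau$, which is the weight that leads to the exact threshold. Set

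$$\gamma=(1-2\tau)(1+\tau),\qquad\alpha=\tau(1-\tau),\qquad q^k=r^k-(1-\tau)d^k,\qquad s^k=d^k+d^{k-1},$$

and define the nonnegative quantities

$$\psi_k=\frac\alpha4\|d^k\|^2+\frac{\tau(1+\tau)}4\|e^k\|^2,\qquad
\varphi_k=\frac12\|q^k\|^2+\frac\alpha4\|s^k\|^2+\frac{1+\tau}4\|e^k\|^2.$$

**Lemma 3.2.** *For $k\ge2$, we have $\Delta_k\ge\psi_k-\psi_{k-1}+\varphi_k-\frac\gamma4\|d^k\|^2$.*

**Proof.** Test the last two inequalities of (2.3) at step $k$ with $(y^{k-1},z^{k-1})$, and those at step $k-1$ with $(y^k,z^k)$. Their sum is

$$(p^k-p^{k-1})^Td^k-\tfrac{1+\tau}2\big[(d^k-d^{k-1})^Td^k+(e^k-e^{k-1})^Te^k\big]\ge0.$$

Since $p^k-p^{k-1}=-r^k+d^k-d^{k-1}$, this says that

$$M_k:=-(r^k)^Td^k+\tfrac{1-\tau}2(d^k-d^{k-1})^Td^k-\tfrac{1+\tau}2(e^k-e^{k-1})^Te^k\ge0.$$

The lemma follows from the identity

$$\Delta_k-\tau M_k=\psi_k-\psi_{k-1}+\varphi_k-\tfrac\gamma4\|d^k\|^2+\tfrac{\tau(1+\tau)}4\|e^k-e^{k-1}\|^2.$$

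Indeed, both sides expand to

$$\begin{aligned}
&\tfrac12\|r^k\|^2-(1-\tau)(r^k)^Td^k+\tfrac{1-\tau+2\tau^2}4\|d^k\|^2+\tfrac\alpha2(d^{k-1})^Td^k\\
&\qquad+\tfrac{(1+\tau)(1+2\tau)}4\|e^k\|^2-\tfrac{\tau(1+\tau)}2(e^{k-1})^Te^k.\qquad\square
\end{aligned}$$

Combining the two lemmas gives the following estimate.

**Theorem 3.1.** *For $k\ge2$ and $w\in\Omega$,*

$$\begin{aligned}
&\theta(u^k)-\theta(u)+(\tilde w^k-w)^TF(w)+\varphi_k\\
&\qquad\le\big(\tfrac12\|v^{k-1}-v\|_H^2+\psi_{k-1}\big)-\big(\tfrac12\|v^k-v\|_H^2+\psi_k\big)+\tfrac\gamma4\|d^k\|^2.
\end{aligned}\tag{3.2}$$

For any saddle point $w^*$, put

$$E_k=\tfrac12\|v^k-v^*\|_H^2+\psi_k,\qquad W_t=E_t+\sum_{k=2}^t\big(G(u^k)+\varphi_k\big).$$

Taking $w=w^*$ in (3.2) yields

$$E_k\le E_{k-1}+\frac\gamma4\|d^k\|^2\qquad\text{and}\qquad W_t\le E_1+\frac\gamma4\sum_{k=2}^t\|d^k\|^2.\tag{3.3}$$

For $\tau>1/2$ we have $\gamma<0$, and (3.3) is a descent inequality. For $\tau<1/2$ the last term has the wrong sign and must be controlled separately.

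## 4 Investigation of the term $\sum_k\|d^k\|^2$

We now bound this sum by $W_t$. Fix $t\ge3$. For $3\le k\le t$, define

$$\hat x^k=\frac\tau2x^{k-1}+\frac12x^k+\frac{1-\tau}2x_+^k\in\mathcal X,\qquad
x_+^k=\begin{cases}x^{k+1},&k<t,\\ x^*,&k=t.\end{cases}$$

The use of $x^*$ at the last index keeps the estimate free of iterates beyond step $t$. The growth condition will be applied at the two mixed points

$$u_1^k=(\hat x^k,y^k,z^{k-1}),\qquad u_2^k=(\hat x^k,y^{k-1},z^k).\tag{4.1}$$

Their residuals are $\rho^k+\frac12e^k$ and $\rho^k-\frac12e^k$, where

$$\rho^k=A\hat x^k+\tfrac12B(y^k+y^{k-1})+\tfrac12C(z^k+z^{k-1})-b.$$

**Lemma 4.1.** *We have*

$$\frac12\sum_{k=3}^t\|\rho^k\|^2\le E_t+\sum_{k=2}^t\Big(\frac12\|q^k\|^2+\frac\alpha4\|s^k\|^2\Big).$$

**Proof.** Let $h^k=Ax_+^k+By^k+Cz^k-b$. Then

$$\begin{aligned}
2\rho^k&=\tau\big(r^{k-1}+\tfrac12d^k\big)+\big(r^k-\tfrac12d^k\big)+(1-\tau)\big(h^k-\tfrac12d^k\big)\\
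&=\tau r^{k-1}+q^k+(1-\tau)h^k.
\end{aligned}$$

Put $\bar q^k=\tau q^{k-1}+(1-\tau)q^k$. Since $r^{k-1}=q^{k-1}+(1-\tau)d^{k-1}$, we can write

$$2\rho^k=(\bar q^k+\alpha s^k)+\zeta^k,\qquad\zeta^k=\tau q^k+(1-\tau)(h^k-\tau d^k).$$

For $k<t$ we have $h^k=r^{k+1}-d^{k+1}=q^{k+1}-\tau d^{k+1}$, and hence $\zeta^k=\bar q^{k+1}-\alpha s^{k+1}$. Convexity of the squared norm and the parallelogram law give

$$\begin{aligned}
\sum_{k=3}^t\|\rho^k\|^2
&\le\frac12\sum_{k=3}^t\|\bar q^k+\alpha s^k\|^2+\frac12\sum_{k=4}^t\|\bar q^k-\alpha s^k\|^2+\frac12\|\zeta^t\|^2\\
&\le\sum_{k=3}^t\big(\|\bar q^k\|^2+\alpha^2\|s^k\|^2\big)+\frac12\|\zeta^t\|^2.
\end{aligned}$$

By convexity again,

$$\sum_{k=3}^t\|\bar q^k\|^2\le\sum_{k=2}^t\|q^k\|^2-\tau\|q^t\|^2,\qquad
\|\zeta^t\|^2\le\tau\|q^t\|^2+(1-\tau)\|h^t-\tau d^t\|^2.$$

As $\alpha^2\le\alpha/2$, it remains to show that $(1-\tau)\|h^t-\tau d^t\|^2\le4E_t$. We have $h^t=B(y^t-y^*)+C(z^t-z^*)$, so $4E_t\ge(1+\tau)\|h^t\|^2+\alpha\|d^t\|^2$. Finally,

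$$(1+\tau)\|h^t\|^2+\alpha\|d^t\|^2-(1-\tau)\|h^t-\tau d^t\|^2=\tau\|h^t\|^2+\tau\|h^t+(1-\tau)d^t\|^2\ge0.\qquad\square$$

**Theorem 4.1.** *Suppose that $\mathrm{QG}(\kappa,R)$ holds at $w^*$ and that $\|v^k-v^*\|_H\le R/2$ for $2\le k\le t$. Then*

$$\frac\kappa{16}\sum_{k=3}^t\|d^k\|^2\le W_t.\tag{4.2}$$

**Proof.** The points (4.1) belong to $\mathcal U$, and

$$\|D(u_i^k)\|\le\|v^k-v^*\|_H+\|v^{k-1}-v^*\|_H\le R.$$

Moreover,

$$D(u_1^k)-D(u_2^k)=B(y^k-y^{k-1})+C(z^k-z^{k-1})=d^k.$$

The mean of $\|D(u_1^k)\|^2$ and $\|D(u_2^k)\|^2$ is therefore at least $\frac14\|d^k\|^2$. Averaging (2.2) over the two points, we obtain

$$\frac\kappa{16}\|d^k\|^2\le G_1(\hat x^k)+\frac12\sum_{j=k-1}^k\big(G_2(y^j)+G_3(z^j)\big)+\frac12\|\rho^k\|^2+\frac18\|e^k\|^2.$$

Sum over $k=3,\dots,t$. The $G_i$ are convex and nonnegative, and $G_1(x^*)=0$. Hence the terms containing them add up to at most $\sum_{k=2}^tG(u^k)$. By Lemma 4.1 and $\frac18\le\frac{1+\tau}4$, the remaining terms add up to at most $E_t+\sum_{k=2}^t\varphi_k$. $\square$

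Comparing (4.2) with (3.3), the term of the wrong sign can be absorbed as soon as $\kappa>4\gamma$. This is condition (1.5).

## 5 An example

Before proving convergence, we show that the constant $4\gamma$ cannot be lowered.

**Proposition 5.1.** *For every $\tau\in[0,1/2]$ there is a linear program of the form (1.1), with $A=B=C=I_2$ and compact constraint sets, that satisfies $\mathrm{QG}(4\gamma,\infty)$ and on which (1.3) has a nonconstant orbit of period two. For $\tau<1/2$ its solution is unique.*

**Proof.** Put

$$x_\pm=\big(\pm2(1-2\tau),\,-2\big),\qquad y_\pm=(\pm1,\,1),\qquad\lambda_\pm=\big(\mp2(1-\tau),\,2\gamma\big).$$

Let $\mathcal X=\operatorname{conv}\{0,x_+,x_-\}$ and $\mathcal Y=\mathcal Z=\{y\in\Re^2\mid|y_1|\le y_2\le1\}$. Consider

$$\min\{2\gamma(y_2+z_2)\mid x+y+z=0,\ x\in\mathcal X,\ y\in\mathcal Y,\ z\in\mathcal Z\}.\tag{5.1}$$

Since $\gamma\ge0$, the point $w^*=0$ is a saddle point. If $\gamma>0$, then $u^*=0$ is the only solution. On $\mathcal U$,

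$$\|y-z\|^2\le(y_2+z_2)^2+(y_2-z_2)^2=2(y_2^2+z_2^2)\le2(y_2+z_2).$$

Thus $G(u)\ge\gamma\|D(u)\|^2$, and $\mathrm{QG}(4\gamma,\infty)$ holds.

Start from $v^0=(y_-,y_-,\lambda_-)$. We check that $u^1=(x_+,y_+,y_+)$ satisfies (2.3). For this candidate,

$$p^1=\lambda_--(x_++2y_-)=\big(2(1+\tau),\,2\gamma\big).$$

We have $(p^1)^Tx_+=0$ and $(p^1)^Tx_-=-8\gamma\le0$. So $x_+$ maximizes $(p^1)^Tx$ over $\mathcal X$, which is the first condition. Next,

$$p^1-(1+\tau)(y_+-y_-)=(0,2\gamma),$$

so the other two conditions hold with equality. Finally,

$$\lambda^1=\lambda_--(x_++2y_+)=\lambda_--\big(4(1-\tau),0\big)=\lambda_+.$$

Hence $v^1=(y_+,y_+,\lambda_+)$. Changing the sign of all first coordinates leaves (5.1) invariant and exchanges $v^0$ with $v^1$. Therefore $v^2=v^0\ne v^1$. $\square$

## 6 Convergence

### 6.1 The exact threshold

The next lemma allows a finite radius $R$, which is needed in Section 6.3. When $R=\infty$ it places no restriction on $v^0$.

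**Lemma 6.1.** *There is an absolute constant $K$ with the following property. Let $w^*$ be a saddle point, and assume one of the following:*

*(a) $\tau>1/2$;*

*(b) $\tau\le1/2$, $\mathrm{QG}(\kappa,R)$ holds at $w^*$ with $\kappa>4\gamma$, and $K\|v^0-v^*\|_H\le R\sqrt{1-4\gamma/\kappa}$.*

*Then the scheme converges from $v^0$. Moreover,*

$$\sum_{k\ge1}\|v^k-v^{k-1}\|_H^2\le K'\|v^0-v^*\|_H^2,\tag{6.1}$$

*where $K'$ depends only on $\tau$ and, in case (b), on $\kappa$.*

**Proof.** Let $a=\|v^0-v^*\|_H$ and

$$\Gamma=E_1+\tfrac{|\gamma|}4\|d^2\|^2.$$

By Lemma 2.1, there is an absolute constant $K_0$ such that $\Gamma\le\frac12K_0^2a^2$ and $\|v^k-v^*\|_H\le K_0a$ for $k\le2$. Set $K=2\Lambda K_0$.

In case (b), put $\varepsilon=1-4\gamma/\kappa\in(0,1]$. We show by induction that $\|v^k-v^*\|_H\le K_0a/\sqrt\varepsilon$ for all $k$. Suppose that this holds for $k<t$, where $t\ge3$. By Lemma 2.1,

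$$\|v^k-v^*\|_H\le\Lambda K_0a/\sqrt\varepsilon\le R/2\qquad\text{for }k\le t.$$

Then (3.3) and (4.2) give $W_t\le\Gamma+(4\gamma/\kappa)W_t$. Hence

$$W_t\le\frac\Gamma\varepsilon,\qquad\sum_{k=3}^t\|d^k\|^2\le\frac{16\,\Gamma}{\kappa-4\gamma}.\tag{6.2}$$

Since $\frac12\|v^t-v^*\|_H^2\le W_t$, the induction is complete, and (6.2) holds for all $t\ge3$.

In case (a), (3.3) gives $W_t+\frac{|\gamma|}4\sum_{k=2}^t\|d^k\|^2\le E_1$ directly.

In both cases $\{v^k\}$ is bounded, and the sums of $\|d^k\|^2$, $\|e^k\|^2$ and $\|q^k\|^2$ are at most a constant times $a^2$. Together with (3.1) and $r^k=q^k+(1-\tau)d^k$, this proves (6.1).

Let $v^\infty$ be a cluster point. Since $v^k-v^{k-1}\to0$ and $\mathcal T$ is continuous, $v^\infty$ is a fixed point, so $v^\infty\in\mathcal V^*$. The first inequality of (3.3) holds for every saddle point, and we apply it with $v^\infty$ in place of $v^*$. Because $\sum_k\|d^k\|^2<\infty$, the corresponding sequence $E_k$ converges. It tends to zero along a subsequence, so $v^k\to v^\infty$. $\square$

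**Theorem 6.1.** *Let $\tau\in[0,1]$ and $\kappa\ge0$. The scheme (1.3) converges from every starting point, on every problem satisfying the standing assumptions and (1.4), if and only if*

$$\kappa>4(1-2\tau)(1+\tau).$$

**Proof.** Sufficiency is Lemma 6.1 with $R=\infty$. If $\kappa\le4\gamma$, then $\gamma\ge0$ and so $\tau\le1/2$. The problem of Proposition 5.1 then satisfies (1.4) and has a nonconvergent orbit. $\square$

### 6.2 The value $\tau=1/2$

At this value no growth condition is needed, and we can decide convergence for each individual problem.

**Theorem 6.2.** *Let $\tau=1/2$.*

*(i) From every starting point, $\frac12(v^k+v^{k+1})$ converges to a point of $\mathcal V^*$.*

*(ii) The scheme fails to converge from some starting point if and only if there are two saddle points $(\bar x,y',z'',\bar\lambda)$ and $(\bar x,y'',z',\bar\lambda)$ with $\delta:=B(y'-y'')\ne0$ such that, for both signs,*

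$$\bar x\in\arg\min\big\{\theta_1(x)-(\bar\lambda\pm\tfrac32\delta)^TAx\mid x\in\mathcal X\big\}.\tag{6.3}$$

*In particular, if (1.1) has a unique solution, the scheme converges from every starting point.*

**Proof.** Here $\gamma=0$ and $\alpha=1/4$. By (3.3), $E_k$ is nonincreasing for every saddle point, $\{v^k\}$ is bounded, and $q^k,s^k,e^k\to0$.

*Cluster points.* Let $v''=(y'',z'',\lambda'')$ be a cluster point, and let $v'=(y',z',\lambda')=\mathcal Tv''$. By continuity of $\mathcal T$, the quantities $q,s,e$ vanish along the orbit of $v''$. With $\delta=B(y'-y'')$, this gives

$$C(z'-z'')=\lambda''-\lambda'=\delta,\qquad\mathcal Tv'=v''.$$

Put $\bar\lambda=\frac12(\lambda'+\lambda'')$. The values of $p$ in the two steps of this orbit are $\bar\lambda\pm\frac32\delta$. In both steps,

$$Ax=b-By'-Cz''=b-By''-Cz'.$$

By the first line of (2.3), the two $x$-iterates then have the same value of $\theta_1$. Either of them, say $\bar x$, therefore satisfies (6.3) for both signs. Averaging over the signs shows that $\bar x$ minimizes $\theta_1(x)-\bar\lambda^TAx$ over $\mathcal X$.

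By the other two lines of (2.3), $y'$ and $y''$ minimize $\theta_2(y)-\bar\lambda^TBy$ over $\mathcal Y$. Likewise, $z'$ and $z''$ minimize $\theta_3(z)-\bar\lambda^TCz$ over $\mathcal Z$. Hence $(\bar x,y',z'',\bar\lambda)$ and $(\bar x,y'',z',\bar\lambda)$ are saddle points. So is their midpoint, which means that $\frac12(v'+v'')\in\mathcal V^*$.

*Proof of (i).* By the preceding step, all cluster points of the averages lie in $\mathcal V^*$. Let $v^*$ and $v^{**}$ be two of them. The two corresponding sequences $E_k$ converge, so $\langle v^k,v^*-v^{**}\rangle_H$ converges. Evaluating its limit along the two subsequences of averages gives $\|v^*-v^{**}\|_H=0$.

*Proof of (ii).* Suppose that there is no such pair of saddle points. Then $\delta=0$ above, so $v''\in\mathcal V^*$. The nonincreasing sequence $E_k$ associated with $v''$ tends to zero along a subsequence. Hence $v^k\to v''$.

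Conversely, suppose that such a pair exists. Feasibility gives $C(z'-z'')=\delta$. Substitution into (2.3), with $x=\bar x$ and $p=\bar\lambda\pm\frac32\delta$, shows that $\mathcal T$ exchanges the distinct points $(y'',z'',\bar\lambda+\frac12\delta)$ and $(y',z',\bar\lambda-\frac12\delta)$. $\square$

### 6.3 Problems that admit $\tau<1/2$

We now show that positive growth is typical. Fix the functions, sets and matrices in (1.1), and write $\omega=(y,z)$. For $(c,b)\in\Re^{n_2+n_3}\times\Re^m$, consider

$$\min\{\theta(u)-c^T\omega\mid Ax+By+Cz=b,\ u\in\mathcal U\}.\tag{6.4}$$

We assume that at least one of these problems has a saddle point. For example, if $\mathcal U$ is compact, a saddle point exists whenever $b$ is interior to $A\mathcal X+B\mathcal Y+C\mathcal Z$.

Let $\Phi$ be the closure of the convex function

$$(\omega,b)\mapsto\inf\{\theta(x,\omega)\mid(x,\omega)\in\mathcal U,\ Ax+By+Cz=b\}.$$

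A saddle point $(u^*,\lambda^*)$ of (6.4) provides an affine minorant of this function that has slope $(c,\lambda^*)$ and is exact at $(\omega^*,b)$. Hence $\Phi$ is proper, $\Phi(\omega^*,b)=\theta(u^*)$, and $v^*=(\omega^*,\lambda^*)$ belongs to

$$\mathcal S(c,b):=\{(\omega,\lambda)\mid(c,\lambda)\in\partial\Phi(\omega,b)\}.$$

The graph of $\mathcal S$ arises from that of $\partial\Phi$ by exchanging $c$ and $\omega$. Thus $\mathcal S$ is maximal monotone.

Call $(c,b)$ *regular* if $\mathcal S(c,b)$ is a single point $v^*$ and there are $L,\delta_0>0$ such that, whenever $\|c'\|,\|b'\|\le\delta_0$, the set $\mathcal S(c+c',b+b')$ is nonempty and

$$\|v-v^*\|\le L(\|c'\|+\|b'\|)\qquad\forall v\in\mathcal S(c+c',b+b').\tag{6.5}$$

We use two facts about a maximal monotone operator $\mathcal S$ on a Euclidean space.

- Its domain lies between a convex set and the closure of that set [14, Theorem 12.41]. So almost every point of the domain is interior.
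- By Mignot's theorem ([12]; see also [14, Theorem 12.65]), it is differentiable at almost every interior point $\xi$ of its domain. That is, $\mathcal S(\xi)=\{v^*\}$, and for some matrix $J$ all $v\in\mathcal S(\xi+\xi')$ satisfy $v=v^*+J\xi'+o(\|\xi'\|)$.

Consequently, **almost every $(c,b)$ for which (6.4) has a saddle point is regular.** This use of Mignot's theorem goes back to Rockafellar [13]; see [2] for related results on generic quadratic growth.

**Lemma 6.2.** *Let $w^*$ be a saddle point, and assume one of the following:*

*(a) the problem is (6.4) with $(c,b)$ regular;*

*(b) the $\theta_i$ and the constraint sets are polyhedral, and $By-Cz$ is constant on the solution set.*

*Then for every finite $R$ there is $\kappa>0$ such that $\mathrm{QG}(\kappa,R)$ holds at $w^*$.*

**Proof.** Let $u\in\mathcal U$, and write $r=r(u)$ and $D=D(u)$, with $\|D\|\le R$.

(a) Absorbing the linear term into $\theta$, we may assume $c=0$. If $\|r\|>\delta_0$, then

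$$G(u)+\tfrac12\|r\|^2\ge\frac{\delta_0^2}{2R^2}\|D\|^2.$$

Now let $\|r\|\le\delta_0$. For $\|c'\|\le\delta_0$, choose $(\omega',\lambda')\in\mathcal S(c',b+r)$. The subgradient inequalities at $(\omega',b+r)$ and $(\omega^*,b)$ give

$$\theta(u)\ge\Phi(\omega,b+r)\ge\Phi(\omega',b+r)+(c')^T(\omega-\omega')\ge\theta(u^*)+(\lambda^*)^Tr+(c')^T(\omega-\omega').$$

By (6.5) and Young's inequality,

$$G(u)+\tfrac12\|r\|^2\ge(c')^T(\omega-\omega^*)-\big(L+\tfrac12L^2\big)\|c'\|^2.$$

Let $N=(B,-C)$, so that $D=N(\omega-\omega^*)$. Take $c'=\epsilon N^TD$, where $\epsilon>0$ satisfies $\epsilon\|N\|R\le\delta_0$ and $\epsilon(L+\frac12L^2)\|N\|^2\le\frac12$. The right-hand side is then at least $\frac\epsilon2\|D\|^2$. So we may take $\kappa=2\min\{\epsilon,\delta_0^2/R^2\}$.

(b) The solution set is the polyhedron $\{u\in\mathcal U\mid G(u)\le0,\ r(u)=0\}$, and $D$ vanishes on it. By Hoffman's theorem [9], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Hence $\|D\|\le L(G(u)+\|r\|)$ on $\mathcal U$ for some $L>0$. Multiplying by $\|D\|$ and using Young's inequality gives $\|D\|^2\le2LR\,G(u)+L^2\|r\|^2$, which implies (2.2) for some $\kappa>0$. $\square$

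**Theorem 6.3.** *Under either assumption of Lemma 6.2, for every bounded set of starting points there is $\tau_0\in[0,1/2)$ such that (1.3) converges from that set for all $\tau\in(\tau_0,1]$. If $\mathcal Y$ and $\mathcal Z$ are bounded, one such $\tau_0$ serves for all starting points.*

**Proof.** Choose a finite $R$ with $R\ge\sqrt2K\|v^0-v^*\|_H$ for all the given $v^0$ and all $\tau\in[0,1]$. Take $\kappa$ from Lemma 6.2, and choose $\tau_0<1/2$ so that $4\gamma\le\kappa/2$ for $\tau>\tau_0$. Then Lemma 6.1 applies.

If $\mathcal Y$ and $\mathcal Z$ are bounded, then $D$ is bounded on $\mathcal U$. So Lemma 6.2 gives $\mathrm{QG}(\kappa,\infty)$ with $\kappa>0$, and Theorem 6.1 applies. $\square$

**Remark 6.1.** For unbounded sets, the bound on the starting point cannot be dropped. Take $A=B=C=1$, $\mathcal X=\{0\}$, $\mathcal Y=\mathcal Z=\Re$, $\theta_1=0$ and $\theta_2=\theta_3=|\cdot|$. Problem (6.4) has a saddle point whenever the two components of $c$ differ by less than $2$. Put $\eta=2/(1+\tau)$ and $r^0=y^0+z^0-b$. Since the subgradients are bounded, (2.3) gives

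$$\begin{pmatrix}r^k\\\lambda^k\end{pmatrix}=\begin{pmatrix}1-\eta&\eta\\\eta-1&1-\eta\end{pmatrix}\begin{pmatrix}r^{k-1}\\\lambda^{k-1}\end{pmatrix}+O(1),$$

with a remainder bounded independently of $k$ and $v^0$. The characteristic polynomial takes the value $4-3\eta$ at $-1$. For $\tau<1/2$ this is negative, so there is an eigenvalue below $-1$. If the component of the starting point along the corresponding eigenvector is large enough, it grows geometrically.

## 7 Convergence rate

We first extend the ergodic rate of [7, 8], with the same measure of accuracy, to $\tau=1/2$ and to the range (1.5). Let

$$\bar w_t=(\bar u_t,\bar p_t)=\frac1t\sum_{k=2}^{t+1}\tilde w^k.$$

**Theorem 7.1.** *Suppose that $\tau\in[1/2,1]$, or that $\tau\in[0,1/2)$ and (1.4) holds with $\kappa>4\gamma$. Then, for all $t\ge1$ and $w\in\Omega$,*

$$\theta(\bar u_t)-\theta(u)+(\bar w_t-w)^TF(w)\le\frac1t\Big(\frac12\|v^1-v\|_H^2+\psi_1+C_0\Big).\tag{7.1}$$

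*In the first case $C_0=0$. In the second case*

$$C_0=\frac\gamma4\|d^2\|^2+\frac{4\gamma}{\kappa-4\gamma}\Big(E_1+\frac\gamma4\|d^2\|^2\Big),$$

*where $E_1$ is taken at the saddle point in (1.4).*

**Proof.** Sum (3.2) over $k=2,\dots,t+1$. We have $\frac\gamma4\sum_{k=2}^{t+1}\|d^k\|^2\le C_0$, because $\gamma\le0$ in the first case and by (6.2) in the second. Discard the terms $\varphi_k\ge0$ and the final value $\frac12\|v^{t+1}-v\|_H^2+\psi_{t+1}\ge0$. Dividing by $t$ and using the convexity of $\theta$ gives (7.1). $\square$

For regular data the iterates themselves converge linearly.

**Theorem 7.2.** *Let $(c,b)$ be regular, and suppose that (6.4) has a saddle point. For the parameters $\tau\in(\tau_0,1]$ and the starting points of Theorem 6.3, $\{v^k\}$ converges R-linearly.*

**Proof.** Since $\mathcal V^*\subset\mathcal S(c,b)=\{v^*\}$, we have $v^k\to v^*$. By (2.3), $(u^k,p^k)$ is a saddle point of (6.4) with data $(c+c^k,b+r^k)$, where

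$$c^k=-(1+\tau)\big(B^TB(y^k-y^{k-1}),\ C^TC(z^k-z^{k-1})\big).$$

These perturbations tend to zero. By (6.5) and $\lambda^k=p^k-d^k$, there is $L'$ such that

$$\|v^k-v^*\|_H\le L'\|v^k-v^{k-1}\|_H\qquad\text{for all large }k.$$

For large $j$, Lemma 6.1 applies to the sequence started at $v^j$. Put $S_j=\sum_{k\ge j}\|v^k-v^*\|_H^2$. By (6.1), these sums are finite and

$$S_{j+1}\le(L')^2K'\|v^j-v^*\|_H^2=(L')^2K'\,(S_j-S_{j+1}).$$

Hence $S_{j+1}\le\frac{(L')^2K'}{1+(L')^2K'}S_j$ for all large $j$. The assertion follows from $\|v^j-v^*\|_H^2\le S_j$. $\square$

## 8 Conclusions

For the splitting method of He, Tao and Yuan, the bound $\tau>1/2$ is the case $\kappa=0$ of the exact condition $\kappa>4(1-2\tau)(1+\tau)$ on $\tau\in[0,1]$, where $\kappa$ is the growth modulus in (1.4). Under our standing assumptions, $\tau=1/2$ retains the ergodic $O(1/t)$ rate on every problem and gives convergence whenever the solution is unique. For almost all data admitting a saddle point, some values below $1/2$ give linear convergence from any prescribed bounded set of starting points, and from all starting points when $\mathcal Y$ and $\mathcal Z$ are bounded.

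The gain below $1/2$ depends on the problem, and Proposition 5.1 shows that it cannot be uniform, even over linear programs with a unique solution. We have not addressed how to estimate $\kappa$ in practice, or which admissible $\tau$ is fastest.
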